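# SCAFFOLD under Periodic Client Participation: Tight Round Complexity and the Provable Benefit of Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

SCAFFOLD is the standard remedy for heterogeneous data in federated learning, but its non-convex theory relies on fresh uniform sampling of clients in every round. Crawshaw and Liu redesigned it for periodic participation, obtaining Amplified SCAFFOLD. It was unknown whether the original algorithm converges in that setting, and whether the redesign is actually faster. We settle both questions. Unmodified SCAFFOLD finds an $\epsilon$-stationary point in $O(L\Delta P/(p\epsilon^2))$ rounds whenever each client appears in each window of $P$ rounds with conditional probability at least $p$. This is the round bound previously proved for Amplified SCAFFOLD, but it needs neither equal participation frequencies nor known window boundaries. Under cyclic participation with $N$ clients, $K\ge3$ groups and $S$ participants per round, we prove that the noiseless round complexity of SCAFFOLD is
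$$\Theta\left(\Big(\sqrt{KN/S}+N^{2/3}/S\Big)\frac{L\Delta}{\epsilon^2}\right)$$
as $\epsilon\to0$. With noise, the upper bound holds with linear speedup. The lower bound allows any number of local steps, any server step size and any local step size up to $1/L$. Finally, we improve the factor for Amplified SCAFFOLD to $K+N^{2/3}/S$, which separates the two algorithms polynomially.

**Table 1.** Rounds needed to find an $\epsilon$-stationary point, in units of $L\Delta/\epsilon^2$, with enough local steps. No bound depends on data heterogeneity.

| Setting | Algorithm | Previous | This paper |
|---|---|---|---|
| Coverage only $(P,p)$ | SCAFFOLD | none | $O(P/p)$ |
| Unbiased windows $(P,p)$ | Amplified SCAFFOLD | $O(P/p)$ [1] | $O(P/p^{2/3})$ |
| Cyclic, $K\ge3$ | SCAFFOLD | none | $\Theta(\sqrt{KN/S}+N^{2/3}/S)$ |
| Cyclic | Amplified SCAFFOLD | $O(N/S)$ [1]† | $O(K+N^{2/3}/S)$ |
| i.i.d. | both (they coincide) | $O(N/S)$ [1]; $O((N/S)^{2/3})$ [2]‡ | $O(1+N^{2/3}/S)$ |

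† The table in [1] lists $KN/S$. Its Corollary 1 gives $N/S$ when used with $p=SK/N$.
‡ Appendix F of [1] identifies a gap in the proof of this bound.

## 1 Introduction

In federated learning [3], a server trains a model with clients that hold different data and are only sometimes available. SCAFFOLD [2] removes the effect of data heterogeneity by storing a control variate for each client. These control variates are stale, but under i.i.d. client sampling their errors cancel in expectation in every round. Real availability often follows the time of day [4, 5], and then this cancellation is lost.

Crawshaw and Liu [1] restored it with Amplified SCAFFOLD, which freezes the control variates during a participation window and amplifies the accumulated update at its end. Their work raises three questions.

1. Does SCAFFOLD itself converge under periodic participation? It did well in their experiments, without a guarantee.
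2. Is Amplified SCAFFOLD provably faster? Answering this requires a lower bound for SCAFFOLD.
3. What is the right dependence on the number of clients? They found a gap in the proof of the factor $(N/S)^{2/3}$ in [2] and settled for $N/S$.

Our contributions are as follows.

- **SCAFFOLD converges without modification** (Theorem 1). Participation may be biased and dependent across rounds. It is enough that every client keeps returning. This removes the requirements of equal frequencies and known windows, which [1] lists as limitations.
- **Its cyclic rate is determined up to a universal constant** (Theorems 1 and 3). The cost of the cycle is $\sqrt{KN/S}$, the geometric mean of the period and the age of the control variates. The cause is that the Hessians of different groups need not commute.
- **Amplification removes this cost** (Theorem 2). When $SK\asymp N^{2/3}$, Amplified SCAFFOLD needs fewer rounds than SCAFFOLD by a factor $\Omega(N^{1/6})$ in the worst case. The same analysis repairs the i.i.d. bound of [2].

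Section 2 reviews related work and Section 3 states the problem. Section 4 gives the results and the ideas behind them, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Related Work

**Federated Optimization.** With one local step, SCAFFOLD is minibatch SAGA [6]. Reddi et al. [7] proved an $N^{2/3}$ rate for a non-convex SAGA variant that refreshes its table with an independent second sample. Cheng et al. [8] obtained the factor $1+N^{2/3}/S$ under i.i.d. sampling by adding momentum to SCAFFOLD. Tovmasyan et al. [9] give sharp rates for SCAFFOLD under Hessian similarity. When components can be sampled freely, recursive estimators attain the optimal factor $\sqrt N$ [10, 11]. Our concern is the effect of a participation pattern that the algorithm cannot choose.

**Client Participation.** Cyclic participation has been studied for convex SGD [4], for FedAvg under the PL condition [5], and for AUC maximization [12]. Cyclic SAGA converges linearly on strongly convex problems [13]. Amplified updates are due to Wang and Ji [14]. Several methods have been designed for irregular availability [15, 16, 17, 18], and a SAG-type method has a hitting-time rate under Markov sampling [19]. We know of no earlier non-convex guarantee for unmodified SCAFFOLD under periodic participation, and of no separation from its amplified version.

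We borrow three ideas. Descent over whole windows comes from [14, 1]. Tracking distances to the points where control variates were computed comes from [7, 2]. The appearance of commutators in cyclic compositions is classical in the theory of splitting methods [20].

## 3 Problem Setup

We minimize $f=\frac1N\sum_{i=1}^N f_i$ over $\mathbb R^d$. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$, where $\epsilon^2\le L\Delta$. We write $U\lesssim V$ if $U\le CV$ for a universal constant $C$.

**Assumption 1.** (a) $f(x_0)-\inf f\le\Delta$. (b) Each $\nabla f_i$ is $L$-Lipschitz. (c) Each stochastic gradient $\nabla F_i(x;\xi)$ uses a fresh sample, is unbiased, and has variance at most $\sigma^2$.

### 3.1 Participation Framework

Let $\mathcal S_r$ be the set of participants in round $r$. Window $m$ consists of rounds $mP,\dots,(m+1)P-1$. Let $\chi_m^i$ indicate that client $i$ attends this window at least once. Let $\mathbb E_m$ denote expectation given everything before it.

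**Assumption 2 (coverage).** (a) $|\mathcal S_r|=S$ for all $r$. (b) The sequence $(\mathcal S_r)$ is independent of the gradient samples. (c) $\mathbb E_m\chi_m^i\ge p>0$ for all $m$ and $i$.

Set $\tau=P/p$. Summing (c) over clients gives $\tau\ge N/S$.

Better rates hold when participation is even. For $\beta\le1$ and $\nu\le2$, we call random weights $q_m\in\mathbb R^N$ **$(\beta,\nu)$-balanced** if, for all $m$ and $i$,
$$\big|\mathbb E_m q_m^i-\tfrac1N\big|\le\tfrac\beta N,\qquad \operatorname{Cov}_m(q_m)\preceq\tfrac\nu N\,\mathrm{Id}.$$
For SCAFFOLD the relevant weights are the *attendance weights* $\chi_m^i/(SP)$. For Amplified SCAFFOLD they are the *frequency weights* $\bar q_m^i$, the number of visits of client $i$ in window $m$ divided by $SP$.

### 3.2 Specific Participation Patterns

**Unbiased Windows.** The framework of [1] requires $\mathbb E_m\bar q_m^i=1/N$. The frequency weights are then $(0,1)$-balanced.

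**Cyclic Participation.** Clients form $K$ equal groups. In round $r$, a fresh uniform $S$-subset of group $r\bmod K$ participates. Here $P=K$, $p=SK/N$ and $\tau=N/S$. The two kinds of weights coincide and are $(0,\frac1{SK})$-balanced. The case $K=1$ is i.i.d. participation.

Both balance claims are verified in Appendix B.

## 4 Algorithms and Analysis

### 4.1 Algorithm Overview

Both algorithms keep control variates $c^i$ with mean $c$. In round $r$, each client $i\in\mathcal S_r$ starts from $y_0=x_r$ and computes
$$y_{k+1}=y_k-\eta\big(\nabla F_i(y_k;\xi^i_{r,k})-c^i+c\big),\qquad G_r^i=\frac1I\sum_{k=0}^{I-1}\nabla F_i(y_k;\xi^i_{r,k}).$$
The mean client displacement is $-\eta I d_r$, where $d_r=\frac1S\sum_{i\in\mathcal S_r}(G_r^i-c^i+c)$. For a server step size $\gamma$, write $h=\gamma\eta I$.

**SCAFFOLD** ([2], Option II). Set $x_{r+1}=x_r-hd_r$, and set $c^i\leftarrow G_r^i$ for $i\in\mathcal S_r$. The output $\hat x$ is uniform over $x_0,\dots,x_{R-1}$.

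**Amplified SCAFFOLD** [1]. Inside a window, keep the control variates fixed and set $x_{r+1}=x_r-\eta Id_r$. At the end of window $m$, reset $x_{(m+1)P}=x_{mP}-h\sum_r d_r$, summing over the window. Each attending client then replaces $c^i$ by the mean of its $G_r^i$ in that window. Here $P$ divides $R$, and $\hat x$ is uniform over the starting points of the windows.

The two algorithms coincide for $P=1$. Both initialize $c^i$ as the mean of $I$ stochastic gradients at $x_0$, and the analysis in [1] likewise starts from zero staleness. We do not count this initial sweep, which takes $O(\tau\log 2N)$ rounds in expectation.

### 4.2 Main Results

Throughout, $c_\star>0$ is a sufficiently small universal constant.

**Theorem 1 (SCAFFOLD).** *Suppose Assumptions 1 and 2 hold, and let $\Gamma=\tau$. If the attendance weights are $(\beta,\nu)$-balanced, one may instead take*
$$\Gamma=\beta\tau+\sqrt{P\tau}+(\nu P\tau^2)^{1/3}.$$
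*For any $I\ge1$, $\gamma\ge\sqrt S$, $h\le c_\star/(L\Gamma)$ and $R\ge1/(hL)$,*
$$\mathbb E\|\nabla f(\hat x)\|^2\lesssim\frac{\Delta}{hR}+hL\,\frac{\tau}{N}\,\frac{\sigma^2}{I}.$$

**Theorem 2 (Amplified SCAFFOLD).** *Suppose Assumptions 1 and 2 hold and the frequency weights are $(0,\nu)$-balanced. For $\gamma\ge1$ let*
$$\Gamma=P+\sqrt{P\tau/\gamma}+(\nu P\tau^2)^{1/3}.$$
*For any $I\ge1$ and $h\le c_\star/(L\Gamma)$,*
$$\mathbb E\|\nabla f(\hat x)\|^2\lesssim\frac{\Delta}{hR}+hL\Big(\frac1S+P\nu+\frac P{\gamma^2}\Big)\frac{\sigma^2}{I}.$$

**Theorem 3 (lower bound for SCAFFOLD).** *Consider cyclic participation with $K\ge3$ and exact gradients. There is $R_0=R_0(N,K,S)$ with the following property. For every $R\ge R_0$, $I\ge1$, $\gamma>0$ and $0<\eta\le1/L$, there are quadratic clients on $\mathbb R^2$ that satisfy Assumption 1 and have a strongly convex average, on which SCAFFOLD has*
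$$\mathbb E\|\nabla f(\hat x)\|^2\ge c_\star\left(\sqrt{\frac{KN}S}+\frac{N^{2/3}}S\right)\frac{L\Delta}R.$$

The parameters in Theorem 3 may be tuned to the horizon $R$.

### 4.3 Application to Participation Patterns

**Corollary 1 (cyclic participation).** *For every $I\ge1$, suitable step sizes give an $\epsilon$-stationary point after*
$$R\lesssim\Gamma\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{SI\epsilon^4}$$
*rounds. Here $\Gamma=\sqrt{KN/S}+N^{2/3}/S$ for SCAFFOLD and $\Gamma=K+N^{2/3}/S$ for Amplified SCAFFOLD. For $K\ge3$ and all sufficiently small $\epsilon$, SCAFFOLD with $\eta\le1/L$ needs $\Omega(\Gamma L\Delta/\epsilon^2)$ rounds in the worst case.*

**Cyclic Participation.** Taking $I=\lceil1+\sigma^2/(S\Gamma\epsilon^2)\rceil$ gives $R\lesssim\Gamma L\Delta/\epsilon^2$ and $RI\lesssim\Gamma L\Delta/\epsilon^2+L\Delta\sigma^2/(S\epsilon^4)$. So SCAFFOLD already has the three properties sought in [1]: reduced communication, linear speedup, and independence of heterogeneity. Amplification still helps. When $SK\asymp N^{2/3}$, the factor $\Gamma$ is $\Theta(KN^{1/6})$ for SCAFFOLD and $O(K)$ for Amplified SCAFFOLD.

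**Coverage Only.** SCAFFOLD needs $O(\tau L\Delta/\epsilon^2)$ rounds once $I\ge\sigma^2/(N\epsilon^2)$. The participation pattern enters its tuning only through an upper bound on $\tau$. For example, suppose participation is driven by a Markov chain and the expected wait for any client, from any state, is at most $t_{\rm hit}$. Markov's inequality then gives $\tau\lesssim t_{\rm hit}$.

**Unbiased Windows.** With $\gamma\ge1/p$ and $I$ large enough, Amplified SCAFFOLD needs $O(Pp^{-2/3}L\Delta/\epsilon^2)$ rounds. The two extra regularity conditions of [1] are not needed for this round bound.

**i.i.d. Participation.** With the choice $\gamma=\sqrt S$ from [2], Theorem 2 gives the factor $1+N^{2/3}/S\le2(N/S)^{2/3}$, with linear speedup. The rate questioned in [1] is therefore correct.

### 4.4 Proof Sketch

**Upper bounds.** Over one window, the errors of the control variates enter the update in two ways. To first order they carry nearly mean-zero weights, which contribute the variance $\nu$. To second order they move the iterate inside the window, which creates a bias of relative size $hLP$. The errors themselves are about $hL\tau$ times the gradient, so descent requires $(hL)^2P\tau\lesssim1$. Amplification divides the motion inside the window by $\gamma$.

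The exponent $2/3$ requires charging the mean and the variance of an update differently in the staleness recursion. The obstacle noted in [1] is that the update is correlated with the event that a client is refreshed. Lemma 1 absorbs this correlation pathwise, using the decrease in staleness caused by the same refresh.

**Lower bound.** The following picture is heuristic, and Appendix C gives the exact argument. Let the group Hessians $H_k$ sum to nearly zero, and let the iterate drift with velocity $u$. Control variates are about $\tau$ rounds old, so group $k$ contributes a correction of about $\tau H_ku$. These corrections cancel over a cycle, but they drive the iterate around a loop. The loop leaves a net displacement of about $h^2\tau\sum_{l<k}H_kH_lu$.

We take the $H_k$ to be multiples of reflections whose axis rotates with $k$. The antisymmetric part of $\sum_{l<k}H_kH_l$ then has size $K^2L^2$, and it deflects the drift sideways. The speed is at most of order $h\|\nabla f\|/(1+h^2L^2K\tau)$, which never exceeds $\|\nabla f\|/(L\sqrt{K\tau})$. A second instance gives the term $N^{2/3}/S$. There, motion along a flat direction injects sampling noise into a steep one.

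## 5 Conclusion

SCAFFOLD converges whenever every client keeps returning. Under cyclic participation it pays the geometric mean of the period and the staleness, and amplification removes that cost.

**Limitations.** Theorem 3 concerns SCAFFOLD with its standard randomly chosen output, and is not a lower bound for all algorithms. It is asymptotic in $R$ and excludes $K=2$. We prove no matching lower bound for Amplified SCAFFOLD. We use equally weighted cohorts of fixed size, whereas [1] allows general weights. Our bounds give linear speedup when $\tau\lesssim N/S$ (Theorem 1) or $P\nu\lesssim1/S$ (Theorem 2), and need not do so for bursty participation.

## Appendix A. Proof of Theorems 1 and 2

### A.1 Preliminary Definitions

Write $\operatorname{avg}_i=\frac1N\sum_i$, and set
$$s=\sigma/\sqrt I,\qquad \ell=\eta I,\qquad \alpha=hLP,\qquad \Lambda=\alpha/p.$$
Let $X_m=x_{mP}$ and $g_m=\nabla f(X_m)$, and define $Z_m$ by
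$$X_{m+1}=X_m-hP(g_m+Z_m).$$

Split $G_r^i=\bar G_r^i+n_r^i$, where $\bar G_r^i$ averages the exact gradients at the local iterates. For $r$ in window $m$, let $\delta_r^i=\bar G_r^i-\nabla f_i(X_m)$.

Each control variate splits in the same way into an exact part and a noise part. Let $b_m^i$ be the exact part at the start of window $m$. Then $b_0^i=\nabla f_i(X_0)$ and
$$b_{m+1}^i=(1-\chi_m^i)\,b_m^i+\chi_m^i\big(\nabla f_i(X_m)+\bar\delta_m^i\big).\tag{1}$$
For SCAFFOLD, $\bar\delta_m^i$ is the value of $\delta_r^i$ at the client's last visit in the window. For Amplified SCAFFOLD it is the mean over its visits. It is zero if there is no visit. Put
$$e_m^i=\nabla f_i(X_m)-b_m^i,\qquad \mathcal G_m=\mathbb E\|g_m\|^2,\qquad \mathcal E_m=\operatorname{avg}_i\mathbb E\|e_m^i\|^2.$$

For a random vector $U$, let $|U|=(\mathbb E[\|U\|^2\mid(\mathcal S_r)_{r\ge0}])^{1/2}$. This satisfies the triangle inequality. Given the participation sequence, the gradient errors are martingale differences. Hence distinct $n_r^i$, including those of the initial sweep, are conditionally orthogonal, and $|n_r^i|\le s$. All second moments are finite, by induction on the rounds.

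### A.2 Proofs

**Lemma 1 (staleness).** *Let $D_m=X_{m+1}-X_m$, $a_0^i=0$ and $a_{m+1}^i=(1-\chi_m^i)a_m^i+D_m$. Then for every $n$,*
$$\sum_{m<n}\mathbb E\|a_m^i\|^2\le\sum_{m<n}\Big(\frac{16}{p^2}\mathbb E\|\mathbb E_mD_m\|^2+\frac{12}p\mathbb E\|D_m\|^2\Big).$$

*Proof.* Drop the indices. Since $-2\chi\langle a,D\rangle\le\frac\chi2\|a\|^2+2\|D\|^2$,
$$\|(1-\chi)a+D\|^2\le(1-\tfrac\chi2)\|a\|^2+2\langle a,D\rangle+3\|D\|^2.$$
No term on the right contains both $\chi$ and $D$. Apply $\mathbb E_m$ and use $2\langle a,\mathbb E_mD\rangle\le\frac p4\|a\|^2+\frac4p\|\mathbb E_mD\|^2$. This gives
$$\mathbb E_m\|a_{m+1}^i\|^2\le(1-\tfrac p4)\|a_m^i\|^2+\tfrac4p\|\mathbb E_mD_m\|^2+3\,\mathbb E_m\|D_m\|^2.$$
Take expectations and sum over $m$. ∎

**Lemma 2 (descent over windows).** *Suppose there are $\theta\le3$, $\nu\le2$, $s_0$ and $s_1$ such that for all $m$,*
$$\begin{aligned}
\mathbb E\|\mathbb E_mZ_m\|^2&\lesssim\theta^2\mathcal E_m+\alpha^2(\mathcal G_m+s_1^2)+s_0^2,&&\text{(H1)}\\
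\mathbb E\|Z_m\|^2&\lesssim(\theta^2+\nu)\mathcal E_m+\alpha^2\mathcal G_m+s_1^2,&&\text{(H2)}\\
\operatorname{avg}_i\mathbb E\|\bar\delta_m^i\|^2&\lesssim\theta\alpha\,\mathcal E_m+\alpha^2(\mathcal G_m+s_1^2).&&\text{(H3)}
\end{aligned}$$
*If $\alpha+\theta\Lambda+\alpha\nu\Lambda^2\le c_0$ for a small universal $c_0$, then*
$$\sum_{m<n}(\mathcal G_m+\theta^2\mathcal E_m)\lesssim\frac{\Delta}{hP}+n(\alpha s_1^2+s_0^2).$$

*Proof.* Let $\mathcal G,\mathcal E,\mathcal B,\mathcal V$ be the sums over $m<n$ of $\mathcal G_m$, $\mathcal E_m$, $\mathbb E\|\mathbb E_mZ_m\|^2$ and $\mathbb E\|Z_m\|^2$. Let $W=\mathcal G+n(\alpha s_1^2+s_0^2)$. Note that $\alpha\le\Lambda$ and $\alpha\nu\Lambda=(\alpha\nu\cdot\alpha\nu\Lambda^2)^{1/2}\le2c_0$.

By (1),
$$e_m^i=\nabla f_i(X_m)-\nabla f_i(X_m-a_m^i)-t_m^i,$$
where $t_0^i=0$ and $t_{m+1}^i=(1-\chi_m^i)t_m^i+\chi_m^i\bar\delta_m^i$. This recursion gives $\mathbb E\|t_{m+1}^i\|^2\le(1-p)\mathbb E\|t_m^i\|^2+\mathbb E\|\bar\delta_m^i\|^2$. Smoothness, Lemma 1 and (H3) therefore imply
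$$\mathcal E\lesssim\Lambda^2(\mathcal G+\mathcal B)+\alpha\Lambda(\mathcal G+\mathcal V)+\theta\Lambda\mathcal E+\alpha\Lambda(\mathcal G+ns_1^2).$$
Substitute (H1) and (H2). The coefficient of $\mathcal E$ on the right is of order $(\theta\Lambda)^2+\alpha\theta^2\Lambda+\alpha\nu\Lambda+\theta\Lambda\lesssim c_0$, so that term can be absorbed:
$$\mathcal E\lesssim\Lambda^2W+\alpha\Lambda ns_1^2.$$
For $k=\theta^2+\alpha\nu$ we have $k\Lambda^2\lesssim c_0$ and $k\Lambda\lesssim c_0$. Hence $k\mathcal E\lesssim c_0W$.

Smoothness and $\alpha\le1/4$ give
$$\mathbb E_mf(X_{m+1})\le f(X_m)-hP\Big(\tfrac14\|g_m\|^2-\tfrac12\|\mathbb E_mZ_m\|^2-\alpha\,\mathbb E_m\|Z_m\|^2\Big).$$
Summing and using (H1) and (H2),
$$\mathcal G\lesssim\frac\Delta{hP}+k\mathcal E+\alpha^2\mathcal G+n(\alpha s_1^2+s_0^2).$$
Insert $k\mathcal E\lesssim c_0W$ and absorb the terms in $\mathcal G$. Finally, $\theta^2\mathcal E\le k\mathcal E\lesssim W$. ∎

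**Lemma 3 (local steps).** *If $\ell L\le1/2$, then*
$$|\bar G_r^i-\nabla f_i(x_r)|\le2\ell L\big(|\nabla f_i(x_r)-c^i+c|+s\big).$$

*Proof.* Let $Y=\max_k|y_k-x_r|$. Summing the local updates gives $Y\le\ell|\nabla f_i(x_r)-c^i+c|+\ell LY+\eta\sqrt I\sigma$. The last term equals $\ell s$. Solve for $Y$ and use smoothness. ∎

SCAFFOLD makes no use of windows, so we may merge them in the analysis. In Lemma 4 and the proof of Theorem 1, $(P_0,p_0)$ denote the parameters of Assumption 2, and $\tau=P_0/p_0$.

**Lemma 4.** *Let $P$ be a multiple of $P_0$. Suppose windows of length $P$ have coverage probability $p$ and $(\beta,\nu)$-balanced attendance weights. Put $\tau'=P/p$. If $\gamma\ge\sqrt S$, $R\ge P$ and*
$$hL\big(\beta\tau'+\sqrt{P\tau'}+(\nu P\tau'^2)^{1/3}\big)\le c_1$$
*for a small universal $c_1$, then SCAFFOLD satisfies*
$$\mathbb E\|\nabla f(\hat x)\|^2\lesssim\frac\Delta{hR}+\Big(hL\tau+\min\{1,\tau/P\}\Big)\frac{s^2}N.$$

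*Proof.* Balance gives $\mathbb E_m\chi_m^i\ge(1-\beta)SP/N$. Increasing $p$ if necessary, we may assume $p\ge(1-\beta)SP/N$. Considering $\beta\ge1/2$ and $\beta<1/2$ separately, we get
$$\min\{1,SP/N\}\le2(\beta+p).\tag{2}$$

Fix a window with first round $r_0$, and drop the index $m$. Let $c_r^i$ and $c_r$ be the control variates at the start of round $r$. Since $d_r=\frac1S\sum_i(c_{r+1}^i-c_r^i)+c_r$, for $r_0\le t\le r_0+P$ we have
$$\frac{X-x_t}{hP}=\frac1{SP}\sum_i(c_t^i-c_{r_0}^i)+\frac1P\sum_{r=r_0}^{t-1}c_r.\tag{3}$$
Write $c_r^i=\nabla f_i(X)+\kappa_r^i+\zeta_r^i$, where $\zeta_r^i$ is the noise part. Up to and including the round of the client's first visit, $\kappa_r^i=-e^i$. Afterwards $\kappa_r^i$ is the $\delta$ of its latest visit.

*Noise.* Let $T_r^i$ count the rounds from $r$ through the first visit of $i$ at or after $r$. Assumption 2 gives $\mathbb ET_r^i\le2\tau$ and $\mathbb E_mT_{r_0}^i\le\tau$.

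The first sum in (3) contains at most $2SP$ orthogonal noise terms. In the second sum, a noise term stored for $j$ of the rounds has coefficient $j/(NP)$. The values $T_r^i$ over those $j$ rounds sum to at least $j^2/2$. So the noise in (3) has $|\cdot|$-norm $\lesssim\hat s$, where
$$\hat s^2=s^2\Big(\frac1{SP}+\frac1{(NP)^2}\sum_i\sum_{r=r_0}^{r_0+P-1}T_r^i\Big),\qquad \mathbb E\hat s^2\lesssim s_1^2:=\frac{\tau s^2}{NP}.$$
The last bound uses $\tau\ge N/S$.

*Motion inside the window.* Define
$$E^2=\operatorname{avg}_i|e^i|^2,\qquad E'^2=\frac1{SP}\sum_i\chi^i|e^i|^2,\qquad Q=|g|+E+E'+\hat s.$$
Since $\mathbb E_m\chi^i\le2SP/N$, we have $\mathbb EE'^2\le2\mathcal E_m$. Hence $\mathbb EQ^2\lesssim\mathcal G_m+\mathcal E_m+s_1^2$.

Let $Y=\max_t|x_t-X|$. Let $\rho^i$ be the largest $|\delta_r^i|$ over the visits of $i$, or zero if there are none. Lemma 3 gives
$$\rho^i\le LY+2\ell L\big(LY+|e^i|+\rho^i+|g|+E+\operatorname{avg}_j\rho^j+3s\big).$$
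The condition $\gamma\ge\sqrt S$ gives $\ell L\le\alpha\le c_1$ and $\ell Ls\le\alpha\hat s$. Average the inequality over $i$ to bound $\operatorname{avg}_j\rho^j$, and substitute back. This yields $\rho^i\lesssim LY+\alpha(Q+|e^i|)$. Now (3) and $\sum_i\chi^i\le SP$ give $LY\lesssim\alpha(Q+LY)$. Therefore
$$LY\lesssim\alpha Q,\qquad\rho^i\lesssim\alpha(Q+|e^i|).\tag{4}$$

*The window update.* Let $v^i=\chi^i/(SP)-1/N$. Let $u^i\in[0,\chi^i/N]$ be the number of rounds in the window after the first visit of $i$, divided by $NP$. Taking $t=r_0+P$ in (3),
$$Z=\sum_i(v^i+u^i)(e^i-\zeta_{r_0}^i)+Z'+Z''.$$
Here $Z'$ collects the $\delta$ terms, so $|Z'|\lesssim\alpha Q$ by (4). The term $Z''$ collects new noise, with coefficients determined by participation, so $\mathbb E_mZ''=0$. The remaining terms are bounded as follows.

- Balance gives $\mathbb E\|\mathbb E_m\sum_iv^ie^i\|^2\le\beta^2\mathcal E_m$ and $\mathbb E\|\sum_iv^ie^i\|^2\le(\beta^2+\nu)\mathcal E_m$.
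- We have $|\sum_iu^ie^i|\le\min\{E,\frac{SP}NE'\}$. By (2), its second moment is $\lesssim(\beta+p)^2\mathcal E_m$.
- We have $v^i+u^i=\frac{\chi^i}{SP}-\frac{\min\{T_{r_0}^i,P\}}{NP}$. Each of these two terms has conditional mean at most $\frac2N\min\{1,\tau/P\}$. By orthogonality,
$$\mathbb E\Big\|\mathbb E_m\sum_i(v^i+u^i)\zeta_{r_0}^i\Big\|^2\lesssim s_0^2:=\min\{1,\tau/P\}\frac{s^2}N.$$

Together with the noise bound and (4), this proves (H1)–(H3) with $\theta=\beta+p+\alpha$. The smallness condition of Lemma 2 holds because
$$\alpha\le hL\sqrt{P\tau'},\qquad\theta\Lambda=hL(\beta\tau'+P)+(hL)^2P\tau',\qquad\alpha\nu\Lambda^2=(hL)^3\nu P\tau'^2.$$
By (4), each round $r$ of window $m$ has $\mathbb E\|\nabla f(x_r)\|^2\lesssim\mathcal G_m+\theta^2\mathcal E_m+\alpha s_1^2$. Apply Lemma 2 with $n=\lceil R/P\rceil\le2R/P$, and note that $\alpha s_1^2=hL\tau s^2/N$. ∎

**Proof of Theorem 1.** Let $c_2=c_1/12$ and take $c_\star\le c_2$.

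Suppose first that $hL\tau\le c_2$. This always holds when $\Gamma=\tau$. Choose a multiple $P$ of $P_0$ in $[c_2/(hL),2c_2/(hL)]$. Then $\tau\le P\le R$, and the merged windows have coverage probability at least $1-e^{-P/\tau}\ge1/2$. Also $SP\ge N$, so the attendance weights lie in $[0,1/N]$ and are $(1,1)$-balanced. Lemma 4 applies with $p=1/2$, since its step size expression is at most $6hLP\le c_1$. The claim follows from $\tau/P\lesssim hL\tau$.

Otherwise $hL\tau>c_2$, and we are in the balanced case. Apply Lemma 4 to the original windows, and use $1\lesssim hL\tau$. ∎

**Proof of Theorem 2.** Fix a window and drop the index $m$. Let $\zeta^i$ be the noise part of $c^i$, so that $|\zeta^i|\le s$. Then
$$G_r^i-c^i+c=g+(e^i-\zeta^i)-\operatorname{avg}_j(e^j-\zeta^j)+\delta_r^i+n_r^i.\tag{5}$$
Put $\theta=\ell LP=\alpha/\gamma$. Define $E$, $Y$ and $\rho^i$ as in Lemma 4, using the iterates before amplification. Now let $E'^2=\sum_i\bar q^i|e^i|^2$, so that $\mathbb EE'^2=\mathcal E_m$. Lemma 3 and (5) give
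$$\rho^i\le LY+2\theta\big(LY+|e^i|+E+|g|+3s\big),\qquad LY\le\theta\Big(|g|+E+E'+\sum_i\bar q^i\rho^i+3s\Big).$$
Since $\theta\le\alpha$ is small, these imply $\rho^i\lesssim\theta(|g|+E+E'+|e^i|+s)$. Averaging (5) over the window,
$$Z=\sum_i\big(\bar q^i-\tfrac1N\big)(e^i-\zeta^i)+\frac1{SP}\sum_r\sum_{i\in\mathcal S_r}(\delta_r^i+n_r^i).$$
The first sum has conditional mean zero and second moment at most $2\nu(\mathcal E_m+s^2)$. The new noise has conditional mean zero and second moment at most $s^2/(SP)$. The $\delta$ terms have second moment $\lesssim\theta^2(\mathcal G_m+\mathcal E_m+s^2)$, and the same bound holds for $\operatorname{avg}_i\mathbb E\|\bar\delta^i\|^2$.

Hence (H1)–(H3) hold with $s_0=0$ and $s_1^2=s^2(\nu+\frac1{SP}+\gamma^{-2})$. The smallness condition follows from $\theta\Lambda=(hL)^2P\tau/\gamma$ and $\alpha\nu\Lambda^2=(hL)^3\nu P\tau^2$. Apply Lemma 2 with $n=R/P$. ∎

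## Appendix B. Proofs for Specific Participation Patterns

**Unbiased Windows.** For $a\in\mathbb R^N$, Jensen's inequality gives $\mathbb E_m(\sum_i\bar q^ia_i)^2\le\mathbb E_m\sum_i\bar q^ia_i^2=\|a\|^2/N$. So $\nu=1$ is valid. For $\gamma\ge1/p$, Theorem 2 has $\Gamma\le3Pp^{-2/3}$.

**Cyclic Participation.** Let $M=N/K$, so that $p=S/M$. A client attends a window at most once, and does so with probability $SK/N$. Thus $\beta=0$. Different groups are sampled independently. Within a group of size $M\ge2$,
$$\operatorname{Cov}_m(\chi)=p\,\frac{M-S}{M-1}\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}M\Big)\preceq p\,\mathrm{Id},$$
and the covariance is zero if $M=1$. Dividing by $(SK)^2$ gives $\nu=1/(SK)$. Hence $(\nu P\tau^2)^{1/3}=N^{2/3}/S$.

*Proof of Corollary 1.* Use Theorem 1 with $\gamma=\sqrt S$, and Theorem 2 with $\gamma=\max\{1/p,\sqrt{SK}\}$. Both bounds become $O(\Delta/(hR)+hL\sigma^2/(SI))$. Take $hL$ to be a small multiple of $\min\{1/\Gamma,SI\epsilon^2/\sigma^2\}$.

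For the lower bound, consider the instance $f_i=\frac L2\|x\|^2$ with gap $\Delta$. Its initial point alone gives $\mathbb E\|\nabla f(\hat x)\|^2\ge2L\Delta/R$. So $R\ge R_0$ is necessary for small $\epsilon$, and Theorem 3 applies. ∎

**i.i.d. Participation.** For $K=1$ and $\gamma=\sqrt S$, we have $\sqrt{P\tau/\gamma}=(N^{2/3}/S)^{3/4}\le1+N^{2/3}/S$. The noise coefficient in Theorem 2 is $3/S$.

## Appendix C. Proof of Theorem 3

### C.1 Preliminaries

By rescaling the objectives and $\eta$, take $L=1$. By rescaling $x$, we may use any positive initial gap. Recall that $\tau=N/S$ and $p=K/\tau$.

Suppose that for some number $\Gamma_0$ there are arbitrarily large $R$, each with its own parameters $(\eta,\gamma,I)$, such that
$$\sum_{r<R}\mathbb E\|\nabla f(x_r)\|^2\le\Gamma_0\,\big(f(x_0)-\min f\big)\tag{6}$$
on every instance of the kind in the theorem. It suffices to prove
$$\Gamma_0^2\gtrsim K\tau\qquad\text{and}\qquad\Gamma_0^3\gtrsim\tau^2/S.$$
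Both hold if $\Gamma_0\ge\tau/24$, because $K\le\tau$. So assume $\Gamma_0<\tau/24$. The instance $f_i=\|x\|^2/2$ shows that $\Gamma_0\ge2$.

All limits are taken along the sequence $R\to\infty$, with $\Gamma_0,N,K,S$ fixed. The constants in $\lesssim$ remain universal. In this appendix $|\cdot|$ is the ordinary modulus.

Let $\varphi(\lambda)=\frac1I\sum_{j<I}(1-\eta\lambda)^j$. Since $\eta\le1$, the function $\varphi$ is positive and nonincreasing on $[-1,1]$, with $\varphi(0)=1$. For a quadratic client in the active group, the local steps would produce the direction
$$D_r^i:=G_r^i-c_r^i+c_r=\varphi(\nabla^2f_i)\big(\nabla f_i(x_r)-c_r^i+c_r\big).\tag{7}$$
We use (7) to define $D_r^i$ and $G_r^i$ for the whole active group, whether or not $i$ is sampled.

Let $m_r$ be the mean control variate of the active group after round $r$. Negative indices denote initial values. Then $c_r=\frac1K\sum_{j=1}^Km_{r-j}$, and
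$$x_{r+1}=x_r-hd_r,\qquad m_r=m_{r-K}+p(d_r-c_r),\qquad c_{r+1}=c_r+\frac{d_r-c_r}\tau.\tag{8}$$

### C.2 Rotating Hessians

Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega=e^{2\pi\mathrm i/K}$. Let $J_r$ be the reflection $J_rx=\omega^r\bar x$. Start at $x_0=1$, and give every client of group $k$ the objective
$$f_i(x)=\frac\mu2|x|^2+\frac\lambda2\operatorname{Re}\big(\omega^{-k}(x-1)^2\big),\qquad\nabla f_i(x)=\mu x+\lambda J_k(x-1).$$
It is $1$-smooth when $\mu>0$, $\lambda\ge0$ and $\mu+\lambda\le1$. The average is $f=\mu|x|^2/2$, the gap is $\mu/2$, and every initial control variate equals $\mu$.

In this subsection, $x_r,d_r,m_r,c_r$ denote *expectations*. They satisfy (8). Define $a,b$ by $a\pm b=1/\varphi(\mu\pm\lambda)$, so that $0\le b\le a\le1/\varphi(1)$. Sampling is independent of the current state, so (7) gives
$$(a+bJ_r)d_r=\mu x_r+\lambda J_r(x_r-1)-v_r,\qquad v_r:=m_{r-K}-c_r.\tag{9}$$
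By Jensen's inequality and (6),
$$\sum_{r<R}|\mu x_r|^2\le\Gamma_0\mu/2.\tag{10}$$

**Lemma 5.** *For $R>\tau$, we have $h\ge h\varphi(1)\ge1/(12\Gamma_0)$.*

*Proof.* Take $\mu=1$ and $\lambda=0$, and let $r_*=\min\{\tau/12,\,1/(6h\varphi(1))\}$. We claim that $|x_r-1|\le1/2$ and $|d_r|\le3\varphi(1)$ for $r\le r_*$.

Suppose this holds before round $r$. Each $c_j$ is a convex combination of $1$ and earlier directions, so $|d_j-c_j|\le6$ for $j<r$. By (8), both $|c_r-1|$ and $|m_{r-K}-1|$ are at most $6r/\tau\le1/2$. Thus $|v_r|\le1$. Also $|x_r-1|\le3h\varphi(1)r\le1/2$. Now (9) gives $|d_r|\le3\varphi(1)$, which proves the claim.

By (10), $r_*/4\le\Gamma_0/2$. Since $\tau/12>2\Gamma_0$, this forces $1/(6h\varphi(1))\le2\Gamma_0$. ∎

**Lemma 6.** *Take $\lambda=1/2$ and $\mu=R^{-1/2}$. For large $R$, we have $hK\lesssim\Gamma_0/\tau$ and $b\lesssim\Gamma_0/\tau$.*

*Proof.* By Lemma 5, each of $1/h$, $a/h$ and $b/h$ is at most $12\Gamma_0$. Put $u_r=hd_r$, $y_r=x_r-1$ and $w=1-\mu/(4\Gamma_0)$. For a complex sequence $(q_r)$ define
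$$\widehat q=\sum_{r\ge0}w^rq_r,\qquad\widetilde q=\sum_{r\ge0}w^rJ_rq_r=\sum_{r\ge0}(w\omega)^r\bar q_r.$$
Since $J_r^2$ is the identity, applying $J_r$ termwise exchanges the two transforms.

*Truncation.* Redefine $d_r=0$ for $r\ge R-1$, and continue the other sequences by (8). By (10) and the bound on $1/h$, all the sequences are $O((1+r)\mu^{-1/2})$. Equation (9) now fails only for $r\ge R-1$. Since $w^R\le e^{-\sqrt R/(4\Gamma_0)}$, both transforms of (9) hold up to $o(1)$.

*Generating functions.* By (8), the generating function of $y_r$ is $-z/(1-z)$ times that of $u_r$. Let $D(z)$ be the generating function of $d_r-\mu$. Those of $c_r-\mu$ and $m_r-\mu$ are
$$\frac{zD(z)}{\tau(1-z)+z}\qquad\text{and}\qquad\frac{K(1-z)D(z)}{(1-z^K)\,(\tau(1-z)+z)}.$$
So the generating function of $v_r$ is $\Psi(z)D(z)$, where
$$\Psi(z)=\frac{Kz^K(1-z)/(1-z^K)-z}{\tau(1-z)+z}.$$
These multipliers have real coefficients. Therefore
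$$\widehat y=-\frac{w\,\widehat u}{1-w},\qquad\widetilde y=-\frac{w\omega\,\widetilde u}{1-w\omega},$$
$$\widehat v=\Psi(w)\Big(\frac{\widehat u}h-4\Gamma_0\Big),\qquad\widetilde v=\Psi(w\omega)\Big(\frac{\widetilde u}h-\frac\mu{1-w\omega}\Big).$$
Let $\kappa=\frac\omega{1-\omega}=-\frac12+\frac{\mathrm i}2\cot\frac\pi K$. As $w\to1$,
$$\Psi(w)\to0,\qquad(1-w)\Psi(w\omega)\to\frac1{\tau+\kappa}.$$

*The iterate must travel.* By Cauchy–Schwarz and (10),
$$|\mu\widehat x|\le\sqrt{\frac{\Gamma_0\mu/2}{1-w^2}}+o(1)=\Gamma_0+o(1).$$
Since $w\widehat u=1-(1-w)\widehat x$, we get $|\widehat u-1|\le\frac14+o(1)$. In particular $\widehat v=o(1)$.

*First transform.* The hat transform of (9) reads
$$\Big(\frac bh+\frac\kappa2+o(1)\Big)\widetilde u=\mu\widehat x-\frac ah\widehat u+o(1).$$
The right side has modulus at most $16\Gamma_0+o(1)$. Since $K\ge3$, we have $\operatorname{Im}\kappa>0$. Hence $\widetilde u$ is bounded, and for large $R$,
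$$\Big|\frac bh+\frac\kappa2\Big|\,|\widetilde u|\le17\Gamma_0.\tag{11}$$

*Second transform.* The tilde transform of (9) reads
$$\frac ah\widetilde u+\frac bh\widehat u=\mu\widetilde x+\frac12\widehat y-\widetilde v+o(1).$$
The left side is bounded, and so is $\widetilde x=\widetilde y+1/(1-w\omega)$. Multiplying by $1-w$ therefore gives
$$\frac{\widehat u}2+\frac{\widetilde u}{h(\tau+\kappa)}=o(1).$$
We have $|\widehat u|\ge\frac34-o(1)$ and $|\tau+\kappa|\ge\tau-\frac12\ge\frac56\tau$. So $|\widetilde u|\ge h\tau/4$ for large $R$.

With (11), this gives $|b+h\kappa/2|\le68\Gamma_0/\tau$. The imaginary part bounds $hK$, because $\cot(\pi/K)\ge K/6$. The real part, $b-h/4$, then bounds $b$. ∎

Lemmas 5 and 6 together give $\Gamma_0^2\gtrsim K\tau$.

### C.3 Sampling Noise

It remains to prove $S\Gamma_0^3\gtrsim\tau^2$. We may assume $S\Gamma_0^3\le c_3\tau^2$ for a small universal $c_3$, since otherwise we are done. Put $\vartheta=\Gamma_0/\tau$. Using $K\lesssim\Gamma_0^2/\tau$,
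$$S\Gamma_0\vartheta^2\le c_3,\qquad\Gamma_0p\lesssim c_3.\tag{12}$$
In particular $\vartheta$ is small and $p\le1/2$, so each group has at least two clients.

*Local steps are short.* For large $R$, Lemma 6 gives $1-1/\varphi(-\frac14)\le2b\lesssim\vartheta$. Since $\varphi(-\frac14)\ge1+\eta(I-1)/8$, it follows that $\eta(I-1)\lesssim\vartheta$. Hence $|1/\varphi-1|\lesssim\vartheta$ on $[-1,1]$. By (7), every $1$-smooth quadratic instance satisfies
$$G_r^i=\nabla f_i(x_r)+\delta_r^i,\qquad\|\delta_r^i\|\lesssim\vartheta\|D_r^i\|.\tag{13}$$

*The instance.* The variables are now random again. Primes denote the two coordinates, so $x=(x',x'')$. Choose $t_i\in\{-1,0,1\}$ summing to zero in each group, with at most one zero per group. Let $\mu=R^{-1/2}$, $x_0=(1,0)$ and
$$f_i(x)=\frac\mu2x'^2+\frac14x''^2+\frac{t_i}4(x'-1)x''.$$
These functions are $1$-smooth for large $R$. We have $\nabla f=(\mu x',x''/2)$, the gap is $\mu/2$, and the initial control variates equal $(\mu,0)$.

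By (6), there is $R'\in[R/2,R-1]$ with $\mathbb E(x''_{R'})^2=o(\mu)$. Let $\langle\cdot\rangle$ denote the average over the active group. For a sequence $q$, possibly indexed by clients, let
$$\|q\|_*^2=\sum_{r<R'}\mathbb E\big\langle\|q_r\|^2\big\rangle.$$
Set
$$U=\sqrt{\Gamma_0\mu},\qquad V=\big\|D''-\langle D''\rangle\big\|_*,\qquad\xi_r=d_r''-\langle D_r''\rangle.$$
By (6), $\|\nabla f(x)\|_*\le U$. The $\xi_r$ are martingale differences. The variance formula for sampling without replacement, with $p\le1/2$, gives $V^2/(2S)\le\|\xi\|_*^2\le V^2/S$.

*An upper bound on $V$.* By (13), $\|G'\|_*\lesssim U+\vartheta\|D\|_*$. Let $Q_r$ be the expected mean square of $(c^i)'$ over the active group after round $r$. Then
$$Q_r=(1-p)Q_{r-K}+p\,\mathbb E\langle G_r'^2\rangle,\qquad\text{so}\qquad\sum_{-K\le r<R'}Q_r\le\tau\mu^2+\|G'\|_*^2.$$
This controls the first coordinates of both $c^i_r$ and $c_r$. As $\tau\mu^2\le U^2$ for large $R$, we obtain $\|D'\|_*\lesssim U+\vartheta\|D\|_*$.

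In the second coordinate, $\langle G_r''\rangle=x_r''/2+\langle\delta_r''\rangle$. By (7) and (8),
$$m_r''=(1-p)m_{r-K}''+p\langle G_r''\rangle+p\,\xi_r,$$
with zero initial values. The triangle inequality and the orthogonality of the $\xi_r$ give $\|m''\|_*\le\|\langle G''\rangle\|_*+\sqrt p\,\|\xi\|_*$. Since $\langle D_r''\rangle=\langle G_r''\rangle-m_{r-K}''+c_r''$,
$$\|\langle D''\rangle\|_*\lesssim U+\vartheta\|D\|_*+\sqrt{p/S}\,V.$$
Now $\|D\|_*^2=\|D'\|_*^2+\|\langle D''\rangle\|_*^2+V^2$, and $\vartheta$ is small. Hence
$$\|D\|_*\lesssim U+V,\qquad\|\langle D''\rangle\|_*\lesssim U+\big(\vartheta+\sqrt{p/S}\big)V.\tag{14}$$

Square the update $x_{r+1}''=x_r''-h\langle D_r''\rangle-h\xi_r$, take expectations, and sum over $r<R'$. This gives
$$h^2\|\xi\|_*^2\le\mathbb E(x''_{R'})^2+2h\,\|x''\|_*\,\|\langle D''\rangle\|_*.$$
Use $1/h\le12\Gamma_0$, $\|x''\|_*\le2U$ and (14). For large $R$,
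$$V^2\lesssim S\Gamma_0U^2+S\Gamma_0\big(\vartheta+\sqrt{p/S}\big)UV.$$
By Young's inequality and (12),
$$V^2\lesssim S\Gamma_0U^2\big(1+S\Gamma_0\vartheta^2+\Gamma_0p\big)\lesssim S\Gamma_0^2\mu.\tag{15}$$
In particular $\|D\|_*=o(1)$.

*A lower bound on $V$.* Let $W_r=\mathbb E\langle t\,D_r''\rangle$. Since $\langle t\rangle=0$ and $\langle t^2\rangle\le1$, we have $\sum_{r<R'}W_r^2\le V^2$. Let $z_r$ be the expected average of $t_i(c^i)''$ over the active group after round $r$. Then $z_r=z_{r-K}+pW_r$, with zero initial values. By (7) and (13), uniformly in $r<R'$,
$$z_{r-K}=\frac{\langle t^2\rangle}4(\mathbb Ex_r'-1)+\mathbb E\langle t\,\delta_r''\rangle-W_r=\frac{\langle t^2\rangle}4(\mathbb Ex_r'-1)+o(1).$$

By (6), at most $2\Gamma_0/\mu$ rounds $r<R$ have $\mathbb Ex_r'>1/2$. Let $R_1=K\lceil5\Gamma_0/(K\mu)\rceil$. For large $R$ we have $R_1\le6\Gamma_0/\mu\le R'$. So at least half of the groups are active in some round $r<R_1$ with $\mathbb Ex_r'\le1/2$. As $\langle t^2\rangle\ge2/3$, such a round has $|z_{r-K}|\ge1/13$.

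Summing over these groups gives $p\sum_{r<R_1}|W_r|\ge K/26$. By Cauchy–Schwarz,
$$V^2\ge\frac{(\tau/26)^2}{R_1}\gtrsim\frac{\tau^2\mu}{\Gamma_0}.$$
Comparing with (15) gives $S\Gamma_0^3\gtrsim\tau^2$. Since $(\tau^2/S)^{1/3}=N^{2/3}/S$, this proves Theorem 3. ∎
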